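# ON THE OPTIMAL CROSS SECTION OF A COLUMN WITH GIVEN AREA AND PERIMETER

Claude

*Autonomous unpublished manuscript*

**Abstract –** Cox and Overton asked which plane domain of area $A$ and perimeter at most $L$ has the greatest least second moment of area, and so generates the strongest cylindrical column. We solve this problem over connected domains with piecewise smooth boundary, holes allowed and no symmetry assumed, for all sufficiently large $L^2/A$. No such domain is then optimal. Up to rigid motions, every maximizing sequence converges to one figure, given by quadratures, in which three drops are tied to a small cusped core by webs of zero thickness. The optimal value is $A(L-\gamma\sqrt A)^2/72+O(A^2)$, with $\gamma\approx3.57$. The proof rests on a sharp inequality for masses carried by a connected set of given length and on a calibration adapted to each competitor.

When $L^2/A$ is sufficiently near $4\pi$ we show that optimal domains exist and are smooth, convex, and of threefold symmetry. For every $L^2/A>4\pi$ we identify the form of the optimum among simply connected domains with a rotational symmetry of order at least three. The unrestricted problem at intermediate values of $L^2/A$ remains open.

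## 1. Introduction

Near the end of their study of the problem of Lagrange, Cox and Overton [3, (8.2)] raise the following question.

> Among plane domains of given area and bounded perimeter, which is the cross section of the strongest cylindrical column?

If the cross section $\Omega$ has its centroid at the origin, the column's bending stiffness is proportional to the matrix

$$M(\Omega)=\int_\Omega xx^T\,dx .$$

The column buckles in its weakest direction, so its Euler load is a fixed multiple of $I(\Omega)$, the least eigenvalue of $M(\Omega)$. The question is therefore to solve

$$\hat I(A,L)=\sup\{I(\Omega):\ |\Omega|=A,\ |\partial\Omega|\le L\}. \tag{1.1}$$

Without the bound on the perimeter the supremum is infinite. Keller [8] responded by admitting only convex sections and proposed the equilateral triangle, a choice confirmed by Ting [17]. Cox and Overton found convexity too restrictive and formulated (1.1), whose value is finite by an inequality of Pólya and Szegö [14]. They left it unsolved, but gave a domain with the symmetries of the square for which $A=1$, $L\le16$ and $I\approx0.357$. Recent work relating area, perimeter and inertia, e.g., [7] and [11], concerns the polar moment of convex sets. We know of no earlier solution of (1.1) for any $L^2>4\pi A$.

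A tube is a natural candidate, and for $A=1$, $L=16$ it gives $I\approx0.81$. Three equal discs joined to a common center by very thin webs give $I>1.96$. We shall see that for large $L$ the second design has the right structure, though its discs must be drawn out into drops and its center must be given a small core.

The curves that appear are familiar from other problems. Arcs whose curvature is an affine function of the squared distance to a point are the equilibria of an elastic ring under pressure, see Lévy [10] and Arreaga et al. [1]. Flaherty, Keller and Rubinow [6] followed these into self-contact. As $L^2/A\to\infty$ our drops tend to the teardrop elastica of Miura, Müller and Rupp [12]. Our core tends to the wetted triple junction studied by Brakke and Morgan [2] and Novack [13]. That a connectedness constraint produces doubly counted segments was shown by Dayrens, Masnou, Novaga and Pozzetta [4].

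The difficulty in (1.1) is global optimality. The objective is a least eigenvalue that is double at the optimum, the problem is not concave, and competitors may have any shape and any number of holes. Our main contribution is a proof of global optimality for all large $L^2/A$. In §3 we solve the limiting problem in which the section has collapsed onto a network. In §4 we construct the candidate, and in §5 we show that it is exactly optimal. Sections 6 and 7 treat, by simpler means, symmetric simply connected sections of any perimeter and nearly round sections. Our thresholds on $L^2/A$ are not explicit.

## 2. The Optimal Design Problem

We identify the plane with $\mathbf C$, use polar coordinates $(r,\theta)$ with unit vectors $e_r,e_\theta$, and put $\omega=e^{2\pi i/3}$. A *section* is a bounded connected open set whose boundary consists of finitely many disjoint piecewise smooth Jordan curves. The supremum in (1.1) is taken over

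$$ad(A,L)=\{\Omega\text{ a section}:\ |\Omega|=A,\ |\partial\Omega|\le L\}.$$

The matrix $M(\Omega)$ is always computed about the centroid. We also use

$$G(\Omega)=\sqrt{\det M(\Omega)}\ \ge\ I(\Omega),\qquad J(\Omega)=\int_\Omega r^2\,dx .$$

If $\Omega$ is invariant under a rotation about $0$ of order at least three, then $I=G=J/2$. At such an $\Omega$ the first variations of $2G$ and $J$ agree.

Let $\kappa(r)=cr^2-b$ with $c>0$, and let $\Sigma$ be the sector $-\pi/3\le\theta\le0$. Consider a $C^1$ path in $\Sigma\setminus\{0\}$, with $r$ increasing, that leaves the side $\theta=-\pi/3$ at a right angle and ends on the side $\theta=0$ at a right angle. Between its ends it may meet the side $\theta=0$ in one point or one segment. Elsewhere it is to lie in the interior of $\Sigma$ and have curvature $\kappa(r)$.

Repeated reflection of this path in the sides of $\Sigma$ produces a closed curve. We call this curve, or the region $T$ it encloses, a *trefoil*. When the segment is present $T$ is *webbed*. It then consists of a *core*, three *drops*, and three *webs*, each web counting twice in $|\partial T|$.

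Along an arc of curvature $\kappa(r)$ with $r$ increasing, the quantity $a=r^2\,d\theta/ds$ satisfies

$$\frac{da}{dr}=r\kappa,\qquad \frac{dr}{ds}=v\equiv\sqrt{1-a^2/r^2},\qquad \frac{d\theta}{dr}=\frac a{r^2v},\qquad ds=v\,dr+a\,d\theta. \tag{2.1}$$

Thus $a$ is an even quartic in $r$, and the arc is found by quadrature.

**Theorem 2.1.** *There is a constant $\Lambda$ such that whenever $L^2\ge\Lambda A$ there is a webbed trefoil $T$, with $|T|=A$ and $|\partial T|=L$, for which the following hold.*

*(a) $\hat I(A,L)=I(T)$, while $I(\Omega)\le G(\Omega)<I(T)$ for every $\Omega\in ad(A,L)$.*

*(b) Every maximizing sequence converges in measure to $T$ after rigid motions.*

*(c) $I(T)<AL^2/72$, and with the constant $\gamma\approx3.57$ of (4.6),*

$$I(T)=\frac A{72}\,(L-\gamma\sqrt A)^2+O(A^2).$$

A thin circular tube has $I\sim AL^2/(32\pi^2)$. The optimum is stronger by a factor that tends to $4\pi^2/9\approx4.39$.

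**Theorem 2.2.** *Let $L^2>4\pi A$. Among simply connected members of $ad(A,L)$ with a rotational symmetry of order at least three, the supremum of $I$ equals $I(T)$ for a trefoil $T$, possibly webbed, with $|T|=A$ and $|\partial T|=L$.*

**Theorem 2.3.** *There is a $\Lambda_0>4\pi$ such that (1.1) is attained whenever $4\pi<L^2/A<\Lambda_0$. Every optimal section is then, up to a rigid motion, a smooth convex trefoil.*

## 3. The Thin-Walled Limit

As $A\to0$ a section collapses onto a connected set of length at most $L/2$, and its material becomes a measure on that set. By a *tripod* we mean three equal segments that meet at angles of $2\pi/3$.

**Theorem 3.1.** *Let $K\subset\mathbf C$ be compact and connected, with length $\mathcal H^1(K)=\ell\in(0,\infty)$. The covariance matrix $C$ of any probability measure $\mu$ on $K$ satisfies*

$$\sqrt{\det C}\le\ell^2/18. \tag{3.1}$$

*Equality holds if and only if $K$ is a tripod and $\mu$ has mass $1/3$ at each of its ends.*

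Proof: We may assume that $\mu$ has mean zero and $\det C>0$. By Carathéodory's theorem there is a finitely supported probability measure $\nu$ on $K$ with the same first and second moments. A continuum of finite length is arcwise connected, so $K$ contains a finite tree of arcs with the atoms of $\nu$ among its vertices. Straighten its edges and choose a root.

For each edge $e$, let $d_e$ be its vector, directed away from the root. Let $S_e$ be the set of vertices beyond $e$, and put $f_e=\int_{S_e}x\,d\nu$. Each vertex differs from the root by the sum of the $d_e$ that lead to it. Hence

$$C=\sum_ed_ef_e^T,\qquad \ell'\equiv\sum_e|d_e|\le\ell .$$

Two edges $e,e'$ divide the vertices into three classes, with masses $m_i$ and first moments $g_i$. The $g_i$ sum to zero, and up to sign $f_e$ and $f_{e'}$ are two of them. If some $m_i$ vanishes then $\det(f_e,f_{e'})=0$. Otherwise, moving each class to its centroid produces the covariance matrix $C'=\sum g_ig_i^T/m_i\le C$, whose determinant is $\det(f_e,f_{e'})^2/(m_1m_2m_3)$. In either case

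$$\det(f_e,f_{e'})^2\le m_1m_2m_3\det C\le\tfrac1{27}\det C. \tag{3.2}$$

For weights $w_e\ge0$ that sum to one, the Cauchy–Binet formula gives

$$\det\sum w_ef_ef_e^T=\sum_{e<e'}w_ew_{e'}\det(f_e,f_{e'})^2 .$$

Symmetric $2\times2$ matrices form a three dimensional space. By homogeneity, the determinant attains its maximum over the convex hull of the $f_ef_e^T$ at a boundary point, and such a point requires at most three nonzero weights. (The same count is used for the contact points of John's ellipsoid.) For three weights $\sum_{e<e'}w_ew_{e'}\le1/3$, so the maximum is at most $\frac1{81}\det C$.

Now take $w_e=|d_e|/\ell'$ and $\tau_e=d_e/|d_e|$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give

$$(\det C)^2\le\ell^4\,\det\Big(\sum w_e\tau_e\tau_e^T\Big)\det\Big(\sum w_ef_ef_e^T\Big)\le\ell^4\cdot\frac14\cdot\frac{\det C}{81},$$

which is (3.1).

Equality in (3.1) forces equality throughout (3.2) for some pair of edges. Then $m_i=1/3$ and $C'=C$, so $\nu$ consists of three equal atoms $z_j=c_1\omega^j+c_2\omega^{2j}$, labeled so that $|c_1|\ge|c_2|$. For these $2\sqrt{\det C}=|c_1|^2-|c_2|^2$. The set $K$ contains three nonoverlapping arcs, possibly degenerate, that join the $z_j$ to one point $o$. Therefore

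$$\ell\ge\sum|z_j-o|\ge\Big|\sum\omega^{-j}(z_j-o)\Big|=3|c_1| .$$

Equality in (3.1) thus requires that $c_2=0$, that $o=0$, and that $K$ be the tripod with ends $z_j$. Finally, $\ell^2/9=2\sqrt{\det C}\le\int r^2d\mu$ places $\mu$ on these ends, and its zero mean makes the three masses equal. The converse is a direct calculation. ∎

For a section $\Omega$ we denote by $\Gamma$ its outer boundary, oriented counterclockwise, and by $F$ the interior of $\Gamma$. The union of the holes is $H=F\setminus\overline\Omega$.

**Lemma 3.2.** *Consider a sequence of sections with $|\Omega|\to0$, $\limsup|\partial\Omega|\le6$ and $G(\Omega)/|\Omega|\to1/2$. After rigid motions the following hold.*

*(a) The normalized area measure on $\Omega$ converges weakly to $\frac13\sum_j\delta_{\omega^j}$.*

*(b) $F$ contains a disc $\{r<\rho\}$, with $\rho\to0$, whose boundary touches $\Gamma$ at three points $u_0,u_1,u_2$.*

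*(c) The arc $\Gamma_j$ from $u_j$ to $u_{j+1}$ converges uniformly to the segment $[0,\omega^j]$, traversed out and back.*

Proof: It suffices to argue along subsequences. After translation, $\overline\Omega$ converges in the Hausdorff metric to a continuum $K$. The normalized measures converge to a measure on $K$ with $\sqrt{\det C}=1/2$.

The points within distance $\delta$ of a Jordan curve of length $l$ have area at most $l\delta$ inside the curve and at most $l\delta+\pi\delta^2$ outside it, see Sz.-Nagy [15]. Applying this to $\Gamma$ and to the boundary of each hole, we find that the $\delta$-neighborhood of $K$ has area at most $6\delta+\pi\delta^2$. In particular $K$ has finite length, and so is a Lipschitz image of an interval. The length of such a set equals its Minkowski content [5, 3.2.39], whence $\mathcal H^1(K)\le3$. By Theorem 3.1 we may take $K=\bigcup_j[0,\omega^j]$, and (a) follows.

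Neighborhoods of $K$ are star-shaped, so $\overline F$ also converges to $K$. Choose a point of $\Gamma$ that maximizes $\operatorname{Re}(\omega^{-j}z)$ for each $j$. These points tend to the $\omega^j$. As they lie on the boundary of the convex hull, $\Gamma$ visits them in counterclockwise order. They cut $\Gamma$ into three *sides*. Each side converges to a path in $K$ between two ends, and the total length of the limits is at most six. Each limit is therefore the direct path through $0$.

Cover $\overline F$ by three closed sets, assigning a point to a side when its distance to $\Gamma$ is attained on that side. By a standard form of Sperner's lemma, three closed sets that cover a triangle and contain its respective sides have a common point. This point is the center of a disc in $F$ that touches all three sides. The radius tends to zero. So does the center, for $0$ is the only point common to the three limit paths. Translating the center to $0$ gives (b) and (c). ∎

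## 4. The Webbed Trefoils

We construct a trefoil $T_\varepsilon$ of outer radius one for each small $\varepsilon>0$. From here on, the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. With $q\in(0,1)$ still to be chosen, put

$$r_*^2=1-2\varepsilon\sqrt{1+q},\qquad \kappa(r)=\frac{r^2-r_*^2}{\varepsilon^2},\qquad c=\frac1{\varepsilon^2},\qquad b=\frac{r_*^2}{\varepsilon^2}.$$

*The drop.* Let $x=(r^2-r_*^2)/(2\varepsilon)$. The range $-\sqrt q\le x\le\sqrt{1+q}$ corresponds to an interval $r_d\le r\le1$. On this interval set

$$a_d=x^2-q,$$

and let $a_d=0$ for $r<r_d$. On $[r_d,1]$ we have $a_d'=r\kappa$, with $a_d(r_d)=0$ and $a_d(1)=1$. The arc given by (2.1) leaves the real axis tangentially at $r_d$. It returns to that axis at $1$, at a right angle, provided

$$\int_{-\sqrt q}^{\sqrt{1+q}}\frac{a_d\,dx}{r^2\sqrt{r^2-a_d^2}}=0. \tag{4.1}$$

The substitution $x=\sqrt{1+q}-y^2$ shows that this integral is smooth in $(q,\varepsilon)$ up to $\varepsilon=0$. There, with $\varphi(u)=u/\sqrt{1-u^2}$, it equals

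$$\int_0^1\frac{\varphi(u)\,du}{2\sqrt{u+q}}-2\sqrt q\int_0^1\varphi\big(q(1-y^2)\big)\,dy .$$

This function of $q$ has negative derivative, is positive near $0$, and tends to $-\infty$ as $q\to1$. It therefore has a single simple zero $q_0\in(0,1)$. Numerically $q_0\approx0.4624$. The implicit function theorem gives a smooth solution $q(\varepsilon)$ of (4.1), which we now fix.

As $a_d$ changes sign once, the arc lies below the axis between its ends. With its mirror image it bounds the drop $T_d$, whose diameter is $O(\varepsilon)$. Put

$$\beta=1-\int_{r_d}^1(1-v)\,dr .$$

By (2.1) and Green's theorem, $|\partial T_d|=2\beta-2r_d+\int_{T_d}\kappa$. On $\partial T_d$ the unit tangent $\tau$ and outer normal $n$ satisfy $\kappa n=-d\tau/ds$. The divergence theorem then gives $\int_{T_d}\nabla\kappa=(2,0)$ and $\int_{T_d}(2\kappa+r\kappa')=|\partial T_d|+2r_d$. That is,

$$\int_{T_d}\operatorname{Re}z=\varepsilon^2,\qquad \int_{T_d}(\kappa+r\kappa')=2\beta. \tag{4.2}$$

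*The core.* In §5 the inner radius $\rho$ will be dictated by the competitor, so we need a function $a_\rho$ for every small $\rho$. For $0<R\le1/b$ set

$$a_\rho(r)=-\int_r^Rs\,\kappa(s)\,ds\quad(r\le R),\qquad a_\rho(r)=0\quad(r>R),$$

where $\rho\in(0,R)$ is determined by $a_\rho(\rho)=\rho$. This $\rho$ increases with $R$ and fills an interval $(0,\rho_1]$ with $\rho_1\asymp\varepsilon^2$. For $\rho=s\rho_1$ with $s>1$ we put $a_\rho(r)=s\,a_{\rho_1}(r/s)$ and $R=s/b$. With $v$ formed from $a_\rho$, define

$$V(\rho)=2\pi a_\rho(0)-6\rho-6\int_\rho^R(1-v)\,dr,\qquad \Theta(\rho)=\int_\rho^R\frac{a_\rho\,dr}{r^2v}.$$

**Lemma 4.1.** *For small $\varepsilon$ there is exactly one $\rho_0\in(0,\rho_1)$ with $\Theta(\rho_0)=\pi/3$. Moreover $\rho_0\asymp\varepsilon^2$, $V(\rho_0)<0$, and*

$$V(\rho)-V(\rho_0)\gtrsim\begin{cases}(\rho-\rho_0)^2/\varepsilon^2,&\rho\le\rho_1,\\ \rho,&\rho\ge\rho_1.\end{cases} \tag{4.3}$$

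Proof: Let $\rho\le\rho_1$ and $Y=bR$. Then $\Theta$ is the polar angle swept by the arc of curvature $\kappa$ that is tangent to the circle $r=\rho$ at one end and radial, at $r=R$, at the other. Hence $\Theta=\pi/2-\int|\kappa|\,ds$. Along the arc $d^2(r^2/2)/ds^2=1-\kappa a_\rho\ge1$, so its length is at most $R$. It follows that $\Theta\ge\pi/2-Y>\pi/3$ for $Y\le1/2$.

In units of $1/b$ the arc has curvature $-1+O(\varepsilon^4)$. Therefore $\Theta\to\operatorname{arccot}Y$ as $\varepsilon\to0$, smoothly on compact subsets of $0<Y\le1$. So $\Theta-\pi/3$ has a single zero, which is simple and lies near $Y=1/\sqrt3$.

Regard $h=a_\rho(0)$ as the parameter. Then $\partial a_\rho/\partial h=1$ on $(0,R)$. Since $v(\rho)=0$ and $v(R)=1$, we obtain $dV/dh=2\pi-6\Theta$. As $V(0+)=0$, this gives $V(\rho_0)<0$ and the first case of (4.3). It also gives

$$bV(\rho_1)\to\int_0^1(2\pi-6\operatorname{arccot}Y)\,Y\,dY=\pi-3>0 .$$

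The second case follows from $V(s\rho_1)=sV(\rho_1)$. ∎

Six copies of the arc belonging to $\rho_0$ bound the core $T_c$, whose diameter is $O(\varepsilon^2)$. Joining its cusps to those of the drops $\omega^jT_d$ completes $T_\varepsilon$. By (2.1),

$$|\partial T_\varepsilon|=V(\rho_0)+6\beta+\int_{T_\varepsilon}\kappa. \tag{4.4}$$

It remains to evaluate $I(T_\varepsilon)$. Write $A=|T_\varepsilon|$, $L=|\partial T_\varepsilon|$ and $\bar r^2=J(T_\varepsilon)/A$. The mean of $\operatorname{Re}z$ over $T_d$ is $\bar r+O(\varepsilon^2)$, so (4.2) gives $3\varepsilon^2=A\bar r\,(1+O(\varepsilon^2))$. The divergence theorem, used as above on the whole trefoil, gives

$$L=\int_{T_\varepsilon}(2\kappa+r\kappa')=\frac{2J}{\varepsilon^2}+2\int_{T_\varepsilon}\kappa=6\bar r+6\int_{T_d}\kappa+O(\varepsilon^2). \tag{4.5}$$

Now $\int_{T_d}\kappa=\oint_{\partial T_d}a_d\,d\theta$. Hence $L=6\bar r+\gamma\sqrt A+O(\varepsilon^2)$, where

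$$\gamma=4\sqrt3\int_{-\sqrt{q_0}}^{\sqrt{1+q_0}}\frac{(x^2-q_0)^2\,dx}{\sqrt{1-(x^2-q_0)^2}}\approx3.57. \tag{4.6}$$

Since $I=A\bar r^2/2$, part (c) of Theorem 2.1 holds for $T_\varepsilon$ and its dilates.

The quantities $A/\varepsilon^2$, $L$ and $J/\varepsilon^2$ are smooth up to $\varepsilon=0$, where they equal $3$, $6$ and $3$. Consequently $L^2/A$ and $G/A^2$ both increase continuously and strictly to infinity as $\varepsilon\downarrow0$.

## 5. Global Optimality

Theorem 2.1 will follow from the next result.

**Proposition 5.1.** *Let $\varepsilon$ be sufficiently small and $0\le\eta\le\varepsilon^4$. Suppose that a section satisfies*

$$|\Omega|=|T_\varepsilon|,\qquad G(\Omega)=G(T_\varepsilon),\qquad |\partial\Omega|\le|\partial T_\varepsilon|+\eta .$$

*Then $\eta>0$, and after a rigid motion $|\Omega\,\triangle\,T_\varepsilon|\lesssim\varepsilon\sqrt\eta$.*

We shall write $|\partial\Omega|$ as a function of finitely many numbers plus a nonnegative defect, and then show that the defect controls those numbers that could do harm. Lemma 3.2 applies to $\Omega$, and we adopt its notation. The symbol $o(1)$ refers to $\varepsilon\to0$ and is uniform in $\Omega$.

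### A calibration

We compare the tangent of $\Gamma$ with a unit vector field, as in the theory of fields of extremals and the calibration of networks, cf. Lawlor and Morgan [9]. Here the field is scaled separately to each arm of $\Omega$.

The radii $[0,u_j]$ divide $F$ into three Jordan domains $F_j$, with $\Gamma_j\subset\partial F_j$. Let $p_j$ be a point of $\Gamma_j$ farthest from $0$, and put $t_j=|p_j|=1+o(1)$. Split $\Gamma_j$ into two *branches*, $\Gamma_j^+$ from $u_j$ to $p_j$ and $\Gamma_j^-$ from $u_{j+1}$ to $p_j$. Each is oriented toward $p_j$, with unit tangent $\tau$. Set

$$a_j(r)=a_\rho(r)+t_j\,a_d(r/t_j),\qquad \xi^\pm=v_j\,e_r\pm\frac{a_j}r\,e_\theta ,$$

with $v_j$ formed from $a_j$ as in (2.1). The $\xi^\pm$ are unit fields on $\rho\le r\le t_j$, and so

$$|\Gamma_j^\pm|=\int_\rho^{t_j}v_j\,dr\pm\int_{\Gamma_j^\pm}a_j\,d\theta+\frac12\int_{\Gamma_j^\pm}|\tau-\xi^\pm|^2ds. \tag{5.1}$$

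Let $D_1$ be the sum of the last term over the six branches. On $F_j$ define

$$k=\frac{a_j'(r)}r,\qquad \tilde\kappa=\begin{cases}\kappa(r),&r\le1/2,\\ t_j^{-1}\kappa(r/t_j),&r>1/2.\end{cases}$$

Green's theorem gives $\int_{\Gamma_j}(a_j-a_\rho(0))\,d\theta=\int_{F_j}k$. Summing (5.1), we find $|\Gamma|=V(\rho)+2\beta\sum t_j+\int_Fk+D_1$. Therefore

$$|\partial\Omega|=V(\rho_0)+2\beta\sum t_j+\int_\Omega\tilde\kappa+D, \tag{5.2}$$

where

$$D=D_1+\big[V(\rho)-V(\rho_0)\big]+\Big[|\partial H|+\int_Hk\Big]+\int_\Omega(k-\tilde\kappa).$$

Each of these four terms is nonnegative. For the second this is Lemma 4.1.

For the third, the negative part $k_-$ of $k$ is the divergence on $F$ of the continuous field $r^{-1}\big(\int_0^rk_-(s)\,s\,ds\big)e_r$. As $k_-\le1/R$ for $r<R$, this field has modulus at most $1/2$ for $r<t_jr_d$. Beyond that radius its modulus is at most $q+o(1)$. Since $q_0<1$, the divergence theorem shows that the third term is $\gtrsim|\partial H|$.

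For the fourth we distinguish the ranges of $r$.

- For $r<R$ we have $k=\tilde\kappa$ if $\rho\le\rho_1$. If $\rho=s\rho_1$ with $s>1$, then $k-\tilde\kappa\ge(1-1/s)(b-3cr^2)\ge(1-1/s)\,b/2$, because $R=o(1)$.
- For $R<r\le1/2$ we have $k-\tilde\kappa\gtrsim\varepsilon^{-2}$.
- For $1/2<r<t_jr_d$ we have $k-\tilde\kappa\gtrsim\varepsilon^{-2}(t_j-r)$, because $r_*-r_d\asymp1-r_d\asymp\varepsilon$.
- For $r>t_jr_d$ we have $k=\tilde\kappa$.

The connected open set $\Omega$ meets the circle $r=1/4$, so $D>0$. On separating the cases $\rho\le2\rho_1$ and $\rho>2\rho_1$, the same bounds give

$$\rho\lesssim\varepsilon^2+D,\qquad |H|\lesssim D^2,\qquad |\Omega\cap\{r<1/2\}|\lesssim\varepsilon^4+\varepsilon^2D, \tag{5.3}$$

$$|\Omega\cap\{R<r<1/2\}|+\sum_j\int_{\Omega\cap F_j\cap\{1/2<r<t_jr_d\}}(t_j-r)\ \lesssim\ \varepsilon^2D. \tag{5.4}$$

### A finite dimensional problem

Let $z_j^\pm$ be the first point of $\Gamma_j^\pm$ at radius $t_j(r_d-\varepsilon)$. Put $\theta_j=\arg z_j^+=2\pi j/3+o(1)$ and $\zeta_j=t_je^{i\theta_j}$, and rotate $\Omega$ so that $\sum(\theta_j-2\pi j/3)=0$. We compare the normalized arms

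$$\Omega_j=\zeta_j^{-1}\big(\Omega\cap F_j\cap\{r>1/2\}\big)$$

with the drop, and the rest of $\Omega$ with the core, through the signed measures

$$\sigma_j=\varepsilon^{-2}(1_{\Omega_j}-1_{T_d})\,dx,\qquad \sigma_c=\varepsilon^{-2}(1_{\Omega\cap\{r<1/2\}}-1_{T_c})\,dx .$$

Let $m_j=\int d\sigma_j$. Let $Z$ be the vector that lists the moments of each $\sigma_j$ of orders one and two about the point $1$, and the moments of $\sigma_c$ of order at most two. Then

$$|Z|\lesssim\sum_j\int|z-1|\,d|\sigma_j|+\int d|\sigma_c|. \tag{5.5}$$

Put $\delta=\sum_j(|\zeta_j-\omega^j|+|m_j|)$. By Lemma 3.2, both $\delta$ and $|Z|$ are $o(1)$.

**Lemma 5.2.** $D+\delta^2\lesssim\eta+|Z|^2$.

Proof: The moments of $\varepsilon^{-2}1_\Omega$ of order at most two are polynomials in $X=(\zeta,m,Z)$. Their coefficients converge as $\varepsilon\to0$, the drop becoming a unit mass at $1$ and the core disappearing. The trefoil corresponds to $X_0=((\omega^j),0,0)$.

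With $Q=r^2-r_*^2$, equations (4.4) and (5.2) give $|\partial\Omega|-|\partial T_\varepsilon|-D=\mathcal L(X)$, where

$$\mathcal L(X)=\Big(2\beta+\int_{T_d}\kappa\Big)\sum_j(t_j-1)+\sum_jt_j\int Q\,d\sigma_j+\int Q\,d\sigma_c .$$

Regarding $G$ and the area $A$ as functions of $X$, we form

$$\Psi_\varepsilon(X)=\mathcal L(X)-2c\,\big(G(X)-G(X_0)\big)+b\,\big(A(X)-A(X_0)\big).$$

On a fixed neighborhood of $X_0$, the functions $\Psi_\varepsilon$, $G/\varepsilon^2$ and $A/\varepsilon^2$ converge in $C^3$ as $\varepsilon\to0$.

At $X_0$ the differential of $2cG-bA$ is that of $cJ-bA=\int_\Omega\kappa$, namely

$$\Big(\int_{T_d}(2\kappa+r\kappa')\Big)\sum_j(t_j-1)+\sum_j\int Q\,d\sigma_j+\int Q\,d\sigma_c .$$

By (4.2) this is also the differential of $\mathcal L$. Hence $d\Psi_\varepsilon(X_0)=0$ exactly, for each small $\varepsilon$.

We examine the Hessian at $\varepsilon=0$ on the subspace $Z=0$. The configuration then consists of masses $\mu_j=t_j^2(1+m_j)$ at the points $\zeta_j$. The limits of $A/\varepsilon^2$ and $G/\varepsilon^2$ are $\sum\mu_j$ and

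$$G_0=\Big(\frac{\mu_0\mu_1\mu_2}{\mu_0+\mu_1+\mu_2}\Big)^{1/2}\sum_jt_jt_{j+1}\sin(\theta_{j+1}-\theta_j).$$

The common kernel of their differentials is the tangent space of the surface $\sum\mu_j=\sum t_j=3$. On this surface $\Psi_0=3-2G_0$.

The first factor of $G_0$ has a nondegenerate maximum at $\mu_j=1$. For the second, write $t_j=1+s_j$ and $\theta_{j+1}-\theta_j=2\pi/3+\alpha_j$, with $\sum s_j=\sum\alpha_j=0$. Its quadratic part is

$$-\frac{\sqrt3}4\sum_j(s_j^2+\alpha_j^2)+\frac12\sum_js_{j+2}\,\alpha_j ,$$

which is negative definite. Once the rotation is fixed, the Hessian of $\Psi_0$ is therefore positive definite on the common kernel.

Our section has $A(X)=A(X_0)$ and $G(X)=G(X_0)$. So the $(\zeta,m)$ part of $X-X_0$ lies within $o(1)\delta+O(|Z|)$ of that kernel. Taylor's formula yields

$$\eta-D\ge\mathcal L(X)=\Psi_\varepsilon(X)\ge C^{-1}\delta^2-C|Z|^2$$

for an absolute constant $C$. ∎

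### Control of the moments

To use Lemma 5.2 we must bound $|Z|^2$ by a *small* multiple of $D+\delta^2$. We do so by following the branches along the fields $\xi^\pm$ in two situations.

| | scale $\ell$ | function $a$ | field $\xi$ | initial radius | turning radius |
|---|---|---|---|---|---|
| drop | $\varepsilon$ | $a_d$ | $\xi^\pm$ | $r_d-\varepsilon$ | $1$ |
| core | $\varepsilon^2$ | $a_\rho$, with $\rho-\rho_0=o(\varepsilon^2)$ | $-\xi^\pm$ | $2/b$ | $\rho$ |

In each case a trajectory of $\xi$ leaves the initial circle radially and then follows an arc of curvature $\kappa$. It reaches the turning circle at a time $S_0\asymp\ell$, and thereafter runs along that circle.

**Lemma 5.3.** *Let $z(s)$, $0\le s\le S\lesssim\ell$, be an arc of unit speed from the initial circle to the turning circle that does not cross the latter. Suppose $\int|z'-\xi(z)|^2ds\lesssim\ell\nu^2$ with $\nu$ small. If $y$ is the trajectory with $y(0)=z(0)$, then the polar coordinates of $z$ and $y$ satisfy*

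$$|r_z-r_y|+r_y|\theta_z-\theta_y|\lesssim\ell\nu\quad\text{on }[0,S],\qquad\text{and}\qquad S\ge S_0-O(\ell\sqrt\nu).$$

Proof: By the Cauchy–Schwarz inequality, $\int|z'-\xi(z)|\,ds\lesssim\ell\nu$. The radial component of $\xi$ depends only on $r$. It is decreasing in $r$ near the turning circle and has Lipschitz constant $O(1/\ell)$ elsewhere. Thus

$$\frac d{ds}|r_z-r_y|\le O(1/\ell)\,|r_z-r_y|+|z'-\xi(z)| ,$$

and Gronwall's inequality gives $|r_z-r_y|\lesssim\ell\nu$. The angular velocity $\pm a/r^2$ has Lipschitz constant $O(1/(r\ell))$ in $r$, where $r\asymp1$ for the drop and $r\asymp\ell$ for the core. One integration gives the bound on the angles.

For $s\le S_0$ the distance from $y(s)$ to the turning circle is $\gtrsim(S_0-s)^2/\ell$. At $s=S$ this distance is $O(\ell\nu)$, which gives the last claim. ∎

We also need two consequences of the area formula. Moving an arc of length $O(\ell)$ linearly to another such arc, through distances $O(\ell\nu)$, changes winding numbers by $O(\ell^2\nu)$ in $L^1$. The winding number of a loop of length $O(\ell\sqrt\nu)$ likewise has $L^1$ norm $O(\ell^2\nu)$.

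Proof of Proposition 5.1: We estimate $Z$ three times, each time with more precision.

*Step 1.* Since $\tilde\kappa\lesssim1/\varepsilon$ and $|\Omega|\lesssim\varepsilon^2$, equation (5.2) gives $|\Gamma|\le2\sum t_j+O(\varepsilon+D)$. Each branch has length at least $t_j-\rho$. With (5.3) we conclude that

$$|\Gamma_j^\pm|\le t_j+O(\varepsilon+D). \tag{5.6}$$

Hence $\partial F_j$, and by convexity all of $F_j$, lies in an ellipse $|z|+|z-p_j|\le t_j+O(\varepsilon+D)$. Taking $z=z_j^+$ shows that $|p_j-\zeta_j|\lesssim\varepsilon+D$. Thus

$$|z-1|\le1-|z|+O(\varepsilon+D)\qquad\text{on }\zeta_j^{-1}F_j. \tag{5.7}$$

Now (5.3)–(5.5) give $|Z|\lesssim\varepsilon+D$. By Lemma 5.2, $|Z|\lesssim\varepsilon+|Z|^2$. As $|Z|=o(1)$, we find $|Z|\lesssim\varepsilon$ and $D\lesssim\varepsilon^2$.

*Step 2: the drops.* Fix $j$, divide all points by $\zeta_j$, and put $\nu=\sqrt{D/\varepsilon}=o(1)$. By (5.6), the arcs of $\Gamma_j^\pm$ from $z_j^\pm$ to $p_j$ have lengths $S^\pm\lesssim\varepsilon$, so Lemma 5.3 applies to them. In $\partial F_j$ replace them by the trajectories $y^\pm$ on $[0,S^\pm]$, and join the ends of these by a segment of length $O(\varepsilon\nu)$. This changes the winding number by $O(\varepsilon^2\nu)$ in $L^1$.

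The new curve crosses the annulus $r_d-\varepsilon<r<r_d$ in just two radial segments. Its winding number is nonzero on one of the two sectors between them. By (5.3) and (5.4), the area of $F_j$ in this annulus is $O(\varepsilon D)=O(\varepsilon^2\nu^2)$. It follows that

$$|z_j^+-z_j^-|\lesssim\varepsilon\nu. \tag{5.8}$$

Rotate $y^-$ through $O(\varepsilon\nu)$ so that it too starts on the real axis. The two trajectories now trace the two halves of $\partial T_d$, reach $1$ at time $S_0$, and move on along the unit circle in opposite directions. Neither stops short by more than $O(\varepsilon\sqrt\nu)$, and their ends are $O(\varepsilon\nu)$ apart. So neither overshoots by more than $O(\varepsilon\sqrt\nu)$.

Outside the circle $r=r_d-\varepsilon$ the curve thus differs from the drop and its web by a loop of length $O(\varepsilon\sqrt\nu)$. Allowing for the holes, we obtain

$$|(\Omega_j\,\triangle\,T_d)\cap\{r>r_d-\varepsilon\}|\lesssim\varepsilon^2\nu. \tag{5.9}$$

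By (5.7), $|z-1|\lesssim\varepsilon$ on this set and $|z-1|\lesssim1-r$ on the rest of $\Omega_j$. With (5.4) this gives

$$\int|z-1|\,d|\sigma_j|\lesssim\varepsilon\nu+D\lesssim\sqrt{\varepsilon D}. \tag{5.10}$$

Using (5.3) for $\sigma_c$, we have $|Z|\lesssim\sqrt{\varepsilon D}+\varepsilon^2$. Lemma 5.2 now yields $D+\delta^2\lesssim\varepsilon^4$.

*Step 3: the core.* Return to the original coordinates and put $\nu=\sqrt D/\varepsilon+\delta=o(1)$. By (4.3), $\rho<\rho_1$ and $|\rho-\rho_0|\lesssim\varepsilon^2\nu$.

Call the part of a branch up to its last point at radius $2/b$ its *inner arc*. By (5.6) each inner arc has length $O(\varepsilon)$, so $a_j=a_\rho$ along it. On the rest of $\Gamma$ we have $a_\rho=0$. Apply the identity (5.1) to the six inner arcs. As $a_\rho'\le0$, their total length is at most

$$\frac{12}b+\oint_\Gamma a_\rho\,d\theta+D\le\frac{12}b+2\pi a_\rho(0)+D\lesssim\varepsilon^2 .$$

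So Lemma 5.3 applies to each inner arc, traversed toward the center.

Between the end of the inner arc and $z_j^\pm$ we have $r\ge2/b$ and $\xi^\pm=e_r$. There $ds=dr+\frac12|\tau-e_r|^2ds$, whence $\int r^{-2}ds\le b/2+b^2D/4\lesssim\varepsilon^{-2}$. The change of $\theta$ along this part of the branch is at most

$$\int\frac{|\tau-e_r|}r\,ds\lesssim\frac{\sqrt D}\varepsilon .$$

In view of (5.8), both inner arcs of $\Gamma_j$ meet the circle $r=2/b$, at their outer ends, at the angle $2\pi j/3+O(\nu)$.

Two inner arcs meet at each $u_j$. The increase of $\theta$ along $\Gamma$ over such a pair is $2\pi/3+O(\nu)$ modulo $2\pi$. By Lemma 5.3 it is at least $2\pi/3-o(1)$. As $\Gamma$ winds once about $0$, the three increases sum to $2\pi+o(1)$, so each equals $2\pi/3+O(\nu)$. Since $\Theta(\rho)=\pi/3+O(\nu)$, we conclude as in Step 2 that each inner arc has length $S_0+O(\varepsilon^2\sqrt\nu)$.

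Replace the inner arcs by their trajectories, move the initial points along the circle to the angles $2\pi j/3$, and change $\rho$ to $\rho_0$. The trajectories depend smoothly on $\rho$ up to their turning points, so each operation moves points by $O(\varepsilon^2\nu)$. Within $r<2/b$ the result differs from the trefoil by three loops of length $O(\varepsilon^2\sqrt\nu)$, and both curves wind once about $0$. Therefore

$$|(F\,\triangle\,T_c)\cap\{r<2/b\}|\lesssim\varepsilon^4\nu .$$

With (5.3) and (5.4) this gives

$$\int d|\sigma_c|\lesssim\varepsilon\sqrt D+\varepsilon^2\delta. \tag{5.11}$$

*Conclusion.* By (5.10) and (5.11), $|Z|^2\lesssim\varepsilon(D+\delta^2)$. Lemma 5.2 becomes

$$D+\delta^2\lesssim\eta .$$

As $D>0$, we have $\eta>0$. The bound on $|\Omega\,\triangle\,T_\varepsilon|$ follows from (5.4), (5.9), (5.11) and $|\zeta_jT_d\,\triangle\,\omega^jT_d|\lesssim\varepsilon\delta$. ∎

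Proof of Theorem 2.1: Dilate the $T_\varepsilon$ to have area $A$. By §4, their perimeter and their value of $G$ then increase continuously to infinity as $\varepsilon\downarrow0$. For large $\Lambda$ exactly one of them, $T$, has perimeter $L$, and Proposition 5.1 applies to $T$ and its neighbors in the family.

Suppose that $\Omega\in ad(A,L)$ has $G(\Omega)\ge G(T)$. The member $T'$ of the family with $G(T')=G(\Omega)$ then has $|\partial T'|\ge L\ge|\partial\Omega|$. This contradicts Proposition 5.1 with $\eta=0$. Conversely, take a member of the family with perimeter slightly less than $L$, thicken its webs slightly, and rescale to area $A$. This produces members of $ad(A,L)$ with $I$ as near $I(T)$ as we please, and proves (a).

If $\{\Omega_n\}$ is a maximizing sequence then $G(\Omega_n)\to G(T)$. The members $T_n$ of the family with $G(T_n)=G(\Omega_n)$ converge to $T$, and $|\partial\Omega_n|\le|\partial T_n|+\eta_n$ with $\eta_n\to0$. Proposition 5.1 gives (b). Part (c) was established in §4. ∎

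## 6. Symmetric Sections

Under the symmetry assumed in Theorem 2.2, the circular symmetrization of Pólya and Szegö [14] reduces the problem to one for a single path.

Proof of Theorem 2.2: Here $I=J/2$. Consider first a polygonal section of the class. It contains its center of symmetry, $0$. Let $\phi(r)$ be the angular measure of its intersection with the circle of radius $r$. Between the inner and outer radii, each circle meets the boundary in at least six points $\theta_i(r)$. Hence

$$|\partial\Omega|=\int\sum_i\sqrt{1+r^2\theta_i'^2}\,dr\ge\int\sqrt{36+r^2\phi'^2}\,dr .$$

The right side is six times the length of the path $\theta=-\phi(r)/6$.

We therefore consider rectifiable paths in $\Sigma$, from the side $\theta=-\pi/3$ to the side $\theta=0$, with $r$ nondecreasing. Among those with length at most $L/6$ and $3\int r^2d\theta=A$, we maximize $J=\frac32\int r^4d\theta$. The Arzelà–Ascoli theorem provides a maximizer, which we may take to be simple. By polygonal approximation and the inequality above, it is at least as good as every section of the class. For the same reason it is at least as good as every simple path between the two sides that meets the constraints, monotone or not.

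Call the components of the path in the interior of $\Sigma$ its *free arcs*. The disc minimizes $J$ at given area, so it is not the maximizer, and $r$ is not constant on the union of the free arcs. Deformations supported near these arcs can therefore change $A$ and $J$ independently, at a proportional cost in length. It follows that the path has length $L/6$, and that no shorter path has the same $A$ and $J$.

Apply the multiplier rule, and test it with Lipschitz fields that approximate a constant vector on a subarc and zero on the rest of the path. We find that every free arc has curvature $\kappa=cr^2-b$, with common constants $b$ and $c\ge0$.

No modification within a distance $\delta$ of a point can save length proportional to $\delta$, for $A$ and $J$ can be restored at a cost $O(\delta^2)$. This has three consequences.

- The path does not start at $0$, since the perpendicular from a point $z\in\Sigma$ to the side $\theta=-\pi/3$ has length at most $\sqrt3\,|z|/2$.
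- A free arc that ends at an interior point of the path is tangent there to the side it meets, so that $a=0$. Otherwise a corner could be cut.
- A free arc that ends at an end of the path meets the side at a right angle, so that $a=r$.

If $a$ vanishes at both ends of a free arc, then by (2.1) $\kappa$ changes sign along it. At most one arc can do this, so there are at most three free arcs. The path begins and ends with a free arc, since an initial or final segment along a side could be deleted.

If there is a single free arc, it generates a trefoil. Indeed $c>0$, for an arc of constant curvature orthogonal to both sides would generate a disc.

Otherwise $a$ falls from a positive value to $0$ on the first arc, and rises from $0$ to a positive value on the last. Hence $b>0$ and $c>0$. Let $r_2$ be the radius at which the last arc starts, and suppose that $cr_2^2\ge b$. On this arc $a>0$ and

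$$ra'-4a=br^2-2br_2^2+cr_2^4\ge0 .$$

With $u=a/r$, equation (2.1) then gives $0<d\theta\le du/(3\sqrt{1-u^2})$. The arc would sweep an angle in $(0,\pi/6]$, whereas it must sweep $0$ or $\pi/3$.

So $\kappa$ changes sign on the last arc, and there are exactly two free arcs. On the first, $a$ decreases and hence is positive, so that arc ends on the side $\theta=0$. Between the two arcs the path runs along this side. It therefore generates a trefoil.

Finally, as $c>0$, the path can be shortened slightly at fixed $A$. Thickening any webs and rescaling then gives sections of the class whose $I$ approaches that of the trefoil. ∎

## 7. Nearly Round Sections

We use Fourier series, as in Hurwitz's proof of the isoperimetric inequality.

Proof of Theorem 2.3: For a closed curve $z(s)=\sum c_ne^{ins}$ in $H^1(0,2\pi)$, define the area $A$ and the moments by Green's formula. These are weakly continuous polynomials in $z$. Let $E=(2\pi\int|z'|^2ds)^{1/2}$. This is at least the length of $z$, with equality when the speed is constant. The functionals

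$$f=\frac12\log\frac{E^2}{4\pi A},\qquad g=\log\frac{4\pi G}{A^2}$$

are invariant under similarities and vanish on the circle.

We have $E^2-4\pi A=4\pi^2\sum n(n-1)|c_n|^2$. A curve with $f$ small may therefore be normalized to $z=e^{is}+h$, where $h$ is small in $H^1$ and has no modes $n=0,1$. The normal displacement of the circle is $\operatorname{Re}\sum_{k\ge1}u_ke^{iks}$, with $u_k=c_{1+k}+\overline{c_{1-k}}$.

To second order, $\log(2\pi J/A^2)=2\sum_{k\ge1}|u_k|^2$. Passing to the centroid removes the term $k=1$, and passing from the trace to the determinant removes the term $k=2$. The quadratic parts of $f$ and $g$ are thus

$$f_2=\frac12\sum n(n-1)|c_n|^2\ \ge\ \sum_{k\ge2}\frac{k^2-1}4\,|u_k|^2,\qquad g_2=2\sum_{k\ge3}|u_k|^2 .$$

The inequality is that of Cauchy and Schwarz, and it is sharp for each $k$. Hence $g_2\le f_2$, with equality for some $h\ne0$ built from $k=3$. Moreover

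$$g_2\le\tfrac8{15}f_2\qquad\text{whenever }u_3=0. \tag{7.1}$$

For small $\eta>0$, weak compactness shows that $g$ attains a maximum $\Phi(\eta)=\eta+O(\eta^{3/2})$ on the set $f\le\eta$. At any maximizer, both $f'(h)h$ and $g'(h)h$ equal $2\eta(1+o(1))$ as $\eta\to0$. So the constraint is active and

$$g'(h)=\lambda f'(h),\qquad\lambda=1+o(1). \tag{7.2}$$

Dilating $h$ shows, in addition, that the nondecreasing function $\Phi$ has lower right derivative at least $1/2$.

The function $\tilde h(s)=\omega^{-1}h(s+2\pi/3)$ solves (7.2) with the same $\lambda$. The difference $h-\tilde h$ has no modes $n\equiv1\pmod3$, and so has $u_3=0$. By (7.1), $\lambda f-g$ is strictly convex near $0$ in every such direction. Therefore $\tilde h=h$, and the curve has threefold symmetry.

At such a curve $2G'=J'$. By similarity invariance (7.2) holds for all variations, and it reads

$$z''=i\,\frac E{2\pi}\,(c|z|^2-b)\,z',\qquad c=4+o(1),\quad b=3+o(1).$$

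So $z$ is smooth, has constant speed, and has curvature $cr^2-b=1+o(1)$. Its length is near $2\pi$, so it bounds a convex section. By uniqueness for the differential equation, the curve is symmetric about the radius through each critical point of $r$. Its order of rotational symmetry is a multiple of three, and it is exactly three because (7.1) forces $u_3\ne0$. The curve is therefore a trefoil.

It remains to exclude holes. Take $A=\pi$ and $L=2\pi e^\eta$, and let $\Omega\in ad(A,L)$ have holes of total perimeter $P>0$. Then $P\le L-2\pi$ is small. Filling the holes changes $g$ by $O(P^2)$ and produces a curve with $f\le\eta-P/L$. Hence

$$g(\Omega)\le\Phi(\eta)-\frac P{2L}+O(P^2)<\Phi(\eta).\qquad∎$$

## 8. Concluding Remarks

Theorem 2.1 bears on tapered columns as well. Consider a hinged column of unit length and unit modulus. Let its sections $\Omega(x)$ be centered on its axis and depend on $x$ in a piecewise constant way, with arbitrary shapes and orientations. Its buckling load $\lambda$ is the infimum of $\int u''\cdot Mu''\,dx\big/\int|u'|^2dx$ over $\mathbf R^2$-valued $u\in H^2\cap H_0^1$. We prescribe the volume $W=\int|\Omega(x)|\,dx$ and require $\int|\partial\Omega(x)|\,dx\le S$. For a slender column the second integral represents the lateral area.

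**Corollary 8.1.** *As $S^2/W\to\infty$, the supremum of $\lambda$ over these hinged columns is $\big(\frac{125}{648}+o(1)\big)WS^2$.*

Proof: Let $\sigma$ be the optimal hinged profile for a stiffness proportional to the cube of the area, cf. [8], [16]. It vanishes at $0$ and $1$ and solves $(\sigma\sigma')^2=\lambda_3(5/4-\sigma)$, with $\lambda_3=125/9$. Direct integration gives $\int\sigma=1$. The function $w=\sigma^2$ satisfies $w''=-\lambda_3w/\sigma^3$ and $\int w'^2=\lambda_3$.

For a unit vector $n$, the test function with $u''=-wM^{-1}n$ gives $\lambda\int w^2\,n\cdot M^{-1}n\le\lambda_3$. Average over two orthogonal directions and use $\operatorname{tr}M^{-1}\ge2/G$. This gives $\lambda\int w^2/G\le\lambda_3$, and Hölder's inequality then yields $\lambda\le\lambda_3(\int G^{1/3})^3$.

By Theorem 2.1 every section obeys $72\,G\le|\Omega|\max(|\partial\Omega|^2,\Lambda|\Omega|)$. A second use of Hölder's inequality gives

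$$\lambda\le\frac{\lambda_3}{72}\Big((WS^2)^{1/3}+\Lambda^{1/3}W^{2/3}\Big)^3 .$$

For the lower bound, take a positive step function $\tilde\sigma\ge(1-t)\sigma$ with integral one. Use nearly optimal sections of area $W\tilde\sigma$ and perimeter at most $S\tilde\sigma$. Sturm comparison with $w$ shows that $\lambda\ge(1-t)^3(1-o(1))\lambda_3WS^2/72$, and $t>0$ is arbitrary. ∎

Two questions remain. We have not shown that symmetry may be dropped from Theorem 2.2 when $\Lambda_0\le L^2/A<\Lambda$, though we expect a trefoil to be optimal throughout. Nor have we shown that the inequality

$$72\,I(\Omega)<|\Omega|\,|\partial\Omega|^2 ,$$

which Theorem 2.1 establishes with its best constant when $|\partial\Omega|^2\ge\Lambda|\Omega|$, holds for every section. An explicit form of Lemma 3.2 would be a first step toward both.
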